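\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\ \rule{5pt}{5pt}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\title{Sharp Speed-up and Slowdown Anomalies of the\\ Parallel Information Algorithm with Local Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how strongly the number of iterations of Sergeyev's parallel information algorithm with local tuning can depend on the number of processors. We consider a fixed number of processors, objective functions of $N$ variables with quadratic growth at a unique interior minimizer, and runs satisfying the convergence condition of the method. The lower cutoff $\xi$ of the local estimates is at most the accuracy $\eps$. We construct a Lipschitz function and initial points, both independent of $\eps$, for which one processor needs order $\eps^{-N/2}$ iterations and two processors need order $\log(1/\eps)$. In a second example the two orders are exchanged. No larger gap is possible in this setting. For smoothness $1\le s<2$ the largest ratio has exact order $\eps^{-N(1-s/2)}/\log(1/\eps)$. The ratio is bounded if the gradient is Lipschitz, and also if a global estimate or a fixed $\xi>0$ is used.
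\end{abstract}

\section{Introduction}

We are concerned with the global minimization of a Lipschitz function $\phi$ on $D=[0,1]^N$. In Strongin's approach \cite{St78}, a space-filling curve $y:[0,1]\to D$ turns this into the minimization of
\[
f(x)=\phi(y(x)),\qquad x\in[0,1],
\]
which is H\"older with exponent $1/N$. The information algorithm then repeatedly subdivides the most promising subinterval, using one estimate of the H\"older constant for all of $[0,1]$.

This method has been accelerated in two ways. The first is to subdivide $p$ intervals at once on $p$ processors. Conditions under which few or no evaluations are wasted in doing so are given in \cite{GSS,SS92}. The second is \emph{local tuning} \cite{Se95}, where each interval has its own estimate, computed mainly from the interval and its two neighbours. Experiments with related diagonal methods \cite{KPS} indicate that the gain from local tuning grows with the accuracy.

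Sergeyev \cite{Se99} combined the two in the parallel information algorithm with local tuning (PLT) and proved a sufficient condition for its convergence. He also remarked that the parallel estimation of local constants allows a speed-up greater than the number of processors. The average trial counts in his Table~1 correspond to speed-ups of $2.07$, $3.01$ and $4.04$ on two, three and four processors. We ask how large this effect can be.

Superlinear speed-up and slowdown are known in combinatorial branch and bound from the work of Lai and Sahni \cite{LS} and Li and Wah \cite{LW}. In the best-first examples of \cite{LS} the search tree is fixed, and large anomalies come from many nodes whose bound equals the optimal value. In PLT the tree itself depends on the order of the evaluations. We know of no earlier proof that local tuning can produce an unbounded anomaly, and of no bound on its size.

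Our results concern functions with quadratic growth at a unique interior minimizer, a fixed number $p$ of processors, and runs that satisfy the convergence condition of \cite{Se99} at every iteration. Let $\eps$ be the accuracy, $\xi$ the lower cutoff of the local estimates, $s\in[1,2]$ the smoothness of $\phi$, and
\[
\nu=N(1-s/2).
\]
The main case is $\xi\le\eps$; the experiments in \cite{Se99} use $\xi=10^{-6}$ and $\eps=10^{-3}$. We prove the following.
\begin{itemize}
\item[--] For $\xi\le\eps$ and $s<2$, the number of iterations lies between the orders $\log(1/\eps)$ and $\eps^{-\nu}$ (Theorem~1).
\item[--] Both extremes occur on a single function with suitable initial points, in every dimension and for every value of the reliability parameter. Given integers $n$ and $P$, we can make the runs with $p\le P$ slow exactly when $p$ divides $n$, or exactly when it does not. The global estimates are constant and identical in all these runs, so the local estimates alone cause the difference (Theorem~3).
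\item[--] The order does not depend on $p$ if $s=2$, if the global estimate is used, or if $\xi>0$ stays fixed as $\eps\to0$ (Theorems~1 and~2).
\end{itemize}
Thus a second processor can shorten or lengthen the search exponentially in the number of required digits.

Section~2 recalls the algorithm and proves the general bounds. Section~3 constructs the functions attaining them, which is the main result. Section~4 concludes.

\section{The algorithm and bounds on its number of iterations}

We work with an exact curve of Hilbert type. A \emph{cell} of level $k$ is an interval $[i2^{-Nk},(i+1)2^{-Nk}]\subset[0,1]$. We assume that $y$ is continuous and maps the cells of level $k$ onto the distinct dyadic subcubes of $D$ of side $2^{-k}$. On each cell it is a similar copy of the whole curve, possibly traversed backwards, and $y(0)$ is a vertex of $D$. Such a curve preserves Lebesgue measure and satisfies
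\[
|y(x)-y(x')|\le H_0|x-x'|^{1/N}
\]
with $H_0=H_0(N)$. For $N=1$ we take $y(x)=x$.

A \emph{trial} is an evaluation of $f$. The trial points divide $[0,1]$ into \emph{current} intervals. For such an interval $J$, let $z(J)$ be the smaller of its endpoint values and $z(J)+\Delta(J)$ the larger. Put
\[
h(J)=|J|^{1/N},\qquad M(J)=\Delta(J)/h(J).
\]
With a reliability parameter $r>1$ and a cutoff $\xi>0$, PLT works as follows.

\begin{description}
\item[Step 0.] Make trials at $p+1$ or more initial points, including $0$ and $1$.
\item[Step 1.] Let $\mu$ be the largest $M(J)$ and $X^{\max}$ the largest $|J|$ over the current intervals. Let $\lambda(J)$ be the largest value of $M$ on $J$ and its neighbours. Set
\[
\gamma(J)=\mu h(J)/(X^{\max})^{1/N},\qquad \mu(J)=\max\{\lambda(J),\gamma(J),\xi\}.
\]
\item[Step 2.] With $u(J)=\mu(J)h(J)$, compute the characteristics
\begin{equation}\label{R}
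R(J)=ru(J)+\frac{\Delta(J)^2}{ru(J)}-2\Delta(J)-4z(J).
\end{equation}
\item[Step 3.] \emph{Select} the $p$ intervals with the largest characteristics, breaking ties arbitrarily. Split each by a trial at the point obtained by moving its midpoint a distance
\begin{equation}\label{shift}
(2r)^{-1}\bigl(\Delta(J)/\mu(J)\bigr)^N
\end{equation}
towards the endpoint with the smaller value.
\item[Step 4.] Stop if a selected interval has $h(J)\le\eps$. Otherwise return to Step~1.
\end{description}

In (\ref{R}) the sum of the endpoint values has coefficient $2$, as in \cite{Se95} and in the convergence proof of \cite{Se99}; the factor is missing from the printed Step~3 of \cite{Se99}. The case $p=1$ is the sequential method. We write $T_p(\eps)$ for the number of iterations, so that $pT_p(\eps)$ trials are made after Step~0.

Put $\beta=(1-1/r)/2$. Since $\Delta\le u$, both parts of a split interval $J$ have length between $\beta|J|$ and $(1-\beta)|J|$. Also $R=(ru-\Delta)^2/(ru)-4z$, whence
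\begin{equation}\label{Rb}
\frac{(r-1)^2}{r}\,u-4z\le R\le ru-4z,\qquad R\ge ru-4(z+\Delta).
\end{equation}

Let $\Phi_1$ be the class of Lipschitz functions on $D$ such that
\begin{equation}\label{growth}
a_1|y-y^*|^2\le\phi(y)\le a_2|y-y^*|^2,\qquad y\in D,
\end{equation}
for some interior point $y^*$ and some $a_1,a_2>0$. Taking the minimum to be zero loses no generality. For $1<s\le2$, let $\Phi_s$ consist of the functions in $\Phi_1$ whose gradient is H\"older with exponent $s-1$.

The convergence condition of \cite[Theorem 2]{Se99} concerns the current interval $J=[x',x'']$ containing a minimizer $x^*$ of $f$. It reads
\begin{equation}\label{cond}
r\mu(J)\ge 2^{1-1/N}K+\bigl(4^{1-1/N}K^2-M(J)^2\bigr)^{1/2},\qquad
K=\max_{x\in\{x',x''\}}\frac{f(x)}{|x-x^*|^{1/N}}.
\end{equation}
It is shown there that (\ref{cond}) implies $R(J)\ge-4f(x^*)=0$. Our upper bounds use only this consequence:
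\begin{equation}\label{C}
\mbox{at every iteration some current interval has }R\ge0.
\end{equation}

Below, $c$ and $C$ denote positive constants independent of $\eps$, and $\asymp$ means equality up to such constants. The first theorem uses a volume count of the kind familiar from the cluster problem in branch and bound \cite{DK}.

\head{Theorem 1.} {\it Fix $\phi\in\Phi_s$, $r$, $p$ and the initial points. For all small $\eps$ and all $0<\xi\le\eps$, every run satisfying (\ref{C}) has
\[
c\log(1/\eps)\le T_p(\eps)\le
\begin{cases}C\eps^{-\nu},&1\le s<2,\\ C\log(1/\eps),&s=2,\end{cases}
\]
with $c$ and $C$ independent of $\xi$.}

\head{Proof.} An iteration multiplies the shortest current length by at least $\beta$. This gives the lower bound.

At each iteration call one selected interval of largest characteristic \emph{leading}. By (\ref{Rb}) and (\ref{C}), a leading interval satisfies
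\begin{equation}\label{lead}
4z\le ru\le Ch.
\end{equation}
Split intervals are nested or have disjoint interiors, and nested ones shrink geometrically. Hence, for any $t$, the split intervals with $t<h\le2t$ cover each point at most $C$ times.

We first show that $X^{\max}\ge c$. Let $\hat f=\max f$. By (\ref{lead}), all but $C$ leading intervals are so short that $f<\hat f/4$ on them. After $C$ iterations there are therefore $p$ interior trial points with values below $\hat f/4$. From then on at least $p$ intervals have $R>-\hat f$. A sufficiently short interval containing a maximizer of $f$ has $R<-\hat f$ and can no longer be selected. Thus $X^{\max}\ge c$, and $\gamma(J)\le Ch(J)$ throughout the run.

Next we show that a leading interval $J$ with $h=h(J)>\eps$ has
\begin{equation}\label{zh}
z=z(J)\le Ch^s.
\end{equation}
For $s=1$ this is (\ref{lead}). For $s>1$ we use the standard inequality
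\begin{equation}\label{grad}
|\nabla\phi|\le C\phi^{1-1/s}.
\end{equation}
Near $y^*$ it follows from $0\le\phi-t|\nabla\phi|+Ct^s$ with $t=\phi^{1/s}$, and elsewhere $\phi\ge c$.

If $\mu(J)$ equals $\gamma(J)$ or $\xi$, then $u\le Ch^2$ and (\ref{zh}) follows. Otherwise $\mu(J)=M(J')$, where $J'$ is $J$ or a neighbour. Since $z(J')\le z+\mu(J)h$, (\ref{Rb}) gives
\[
\frac{(r-1)^2}{r}\mu(J)h(J')-4z-4\mu(J)h\le R(J')\le R(J)\le r\mu(J)h-4z .
\]
So $h(J')\le Ch$, and $y(J\cup J')$ has diameter at most $Ch$. By (\ref{grad}), $M(J')\le C(z^{1-1/s}+h^{s-1})$. Then (\ref{lead}) gives $z\le C(z^{1-1/s}h+h^s)$, which implies (\ref{zh}).

By (\ref{growth}) and (\ref{zh}), the leading intervals with $\eps\le t<h\le2t$ are mapped into a ball of radius $Ct^{s/2}$ about $y^*$. As $y$ preserves measure, there are at most $Ct^{Ns/2}/t^N=Ct^{-\nu}$ of them. Summing over $t=\eps,2\eps,4\eps,\ldots$ counts all iterations except possibly the last.\eop

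\medskip
The second theorem covers the parallel method with a positive global estimate \cite{SS92}, and also PLT with a fixed $\xi>0$.

\head{Theorem 2.} {\it Let $\phi\in\Phi_1$. Replace Step~1 by any rule with $\max\{M(J),\mu'\}\le\mu(J)\le\mu''$, where $\mu',\mu''>0$ are constants. Fix $p$ and an infinite run satisfying (\ref{C}). Then the iteration at which Step~4 would stop this run satisfies $T_p(\eps)\asymp\eps^{-N/2}$.}

\head{Proof.} The upper bound follows from (\ref{lead}) as before.

By (\ref{lead}), the trial points accumulate at a zero of $f$. So there is an infinite chain $I_0\supset I_1\supset\cdots$ of intervals containing this zero, each obtained by splitting the previous one. For a current $J\subset I_i$, (\ref{Rb}) and (\ref{growth}) give
\begin{equation}\label{glob}
R(J)\ge r\mu'h(J)-Ch(I_i)^2,
\end{equation}
and every current $J$ has $R(J)\le r\mu''h(J)$. For large $i$, an iteration that leaves the current interval $I_i$ unselected therefore splits only intervals of length at least $c|I_i|$. An iteration that selects it multiplies lengths by at least $\beta$. Consequently, while $I_{i+p}$ is current, all current intervals in $I_i$ have length at least $c|I_i|$ and characteristic at least $ch(I_i)$. There are more than $p$ of them.

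At the stopping iteration fewer than $p$ intervals have $R>r\mu''\eps$. For small $\eps$, the current member of the chain thus has $h\le C\eps$. Let $l$ be the first index with $h(I_l)^2\le\eps$. The $p$ sets $I_i\setminus I_{i+1}$, $l\le i<l+p$, have already been cut off, and each has length at least $c\eps^{N/2}$. One of them contains only intervals with $R\le r\mu''\eps$, and these have $h\le C\eps$ by (\ref{glob}). That set contains at least $c\eps^{-N/2}$ trial points.\eop

\section{Functions attaining both bounds}

\head{Theorem 3.} {\it Let $N\ge1$, $r>1$, $1\le s<2$, and let $P\ge2$ and $n\ge1$ be integers. Let $S$ be either the set of divisors of $n$ or its complement. There exist $\phi\in\Phi_s$ and a finite set of initial points such that, for all small $\eps$, all $0<\xi\le\eps$, all $1\le p\le P$ and any tie-breaking:
\begin{description}
\item[\rm i.] $f$ has exactly one minimizer, condition (\ref{cond}) holds at every iteration, and $\mu$ and $X^{\max}$ keep their initial values;
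\item[\rm ii.] if $p\notin S$, then $T_p(\eps)\asymp\log(1/\eps)$, and the best value found is at most $C\eps^2$;
\item[\rm iii.] if $p\in S$, then $T_p(\eps)\asymp\eps^{-\nu}$, and no value $f\le\eps^s$ is found in the first $c\eps^{-\nu}$ iterations.
\end{description}}

The statements about the values found show that the gap is not an effect of the stopping rule.

The idea is as follows. One early trial point depends on whether $p$ divides $n$. It sends the run along one of two sequences of intervals that shrink to the minimizer and are mirror images of each other. At every scale, the two sequences generate disjoint bisection grids. We put a row of narrow peaks on one grid. A run on the other grid never meets them. A run on this grid finds the first peak, which raises the local estimate of the next interval and so forces the discovery of the next peak, and so on.

We need two lemmas. The first lets us prescribe values of $f$ although distant parts of the curve may touch. It uses a periodic shift, as in the familiar one-third trick for dyadic grids.

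\head{Lemma 1.} {\it For every integer $Q\ge1$ there are $\tau\in(0,1)$ and $c>0$ such that $y(\tau)$ is interior to $D$ and
\[
|y(x)-y(x')|\ge c\min\{|x-x'|,2^{-m}\}^{1/N}
\]
whenever $m\ge0$ is an integer, $x,x'\in[0,1]$ and $x\in\tau+2^{-m}Q^{-1}\mathbb Z$.}

\head{Proof.} The set $E$ of $t\in(0,1)$ for which both $y(t)$ and $y(1-t)$ are interior to $D$ is open and has full measure. Numbers of the form $i/(2^{Nk_0}-1)$ are dense. So we can choose $\tau\in(0,1)$ of this form such that the fractional parts of all points of $\tau+Q^{-1}\mathbb Z$ lie in $E$.

For $x'\ne x$, let $k$ be the least multiple of $k_0$ with $2^{-Nk}<\min\{|x-x'|,2^{-m}\}$. Then $2^{Nk}x\in\tau+Q^{-1}\mathbb Z$, so the relative position of $x$ in its cell of level $k$ is one of $Q$ fixed points of $E$. By self-similarity, $y(x)$ is at distance at least $c2^{-k}$ from the boundary of the corresponding cube. The point $x'$ lies outside this cell, so $|y(x)-y(x')|\ge c2^{-k}$. The minimality of $k$ gives the claim.\eop

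\medskip
The second lemma controls the run near the minimizer, whatever the processors do elsewhere. We put the origin of the $x$-axis at the minimizer.

\head{Lemma 2.} {\it There are $\kappa_0,c_1>0$, depending only on $N,r,P$, with the following property. Consider a run with $p\le P$ and $f\ge0$ in which always $\mu(J)=\max\{\lambda(J),h(J)\}$. Let $I_0\supset I_1\supset\cdots$ be the successive current intervals containing $0$. Suppose that $f(x)\le\kappa|x|^{2/N}$ on $I_0$, where $\kappa\le\kappa_0$. At every iteration that begins with $I_i$ current:
\begin{description}
\item[\rm i.] if $i\ge2$ and both endpoints of $I_i$ are interior to $I_{i-2}$, then $\mu(I_i)=h(I_i)$;
\item[\rm ii.] if $i\ge P$, then every selected interval has $R\ge c_1h(I_i)^2$.
\end{description}}

\head{Proof.} Constants in this proof depend only on $N,r,P$. Write $h_i=h(I_i)$. We have $f\le\kappa h_i^2$ on $I_i$, so for $\kappa\le1/8$
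\begin{equation}\label{spine}
R(I_i)\ge rh_i^2/2 .
\end{equation}
Fix $l$. For $J\subset I_l$, let $\delta(J)$ be the largest distance from a point of $J$ to the boundary of $I_l$. Put $C_0=2^N\beta^{-P-1}$. We claim that, while $I_{l+k}$ is current and $0\le k\le P$,
\begin{equation}\label{wh}
\delta(J)\le C_0\beta^{-k}|J|\qquad\mbox{for all current }J\subset I_l .
\end{equation}
This is clear for $k=0$. An iteration that splits $I_{l+k}$ turns (\ref{wh}) for $k$ into (\ref{wh}) for $k+1$.

Consider an iteration that selects some $J\subset I_l$ but not $I_{l+k}$. Then $u(J)\ge h_{l+k}^2/2$ by (\ref{Rb}) and (\ref{spine}). It suffices to show that $\delta(J)\le\beta C_0|J|$, since both parts of $J$ then satisfy (\ref{wh}). There are three cases.
\begin{itemize}
\item[--] If $\mu(J)=h(J)$, then $|J|\ge2^{-N}\beta^P|I_l|$, which is enough.
\item[--] If $J$ contains an endpoint of $I_l$, then $\delta(J)\le|J|$.
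\item[--] Otherwise $\mu(J)=M(J')\le\kappa h_l^2/h(J')$, where $J'\subset I_l$ is $J$ or a neighbour. The bound on $u(J)$ gives $|J'|\le(2\kappa)^N\beta^{-2P}|J|$. For small $\kappa$, (\ref{wh}) applied to $J'$ yields $\delta(J)\le\delta(J')+|J|\le2|J|$.
\end{itemize}
This proves (\ref{wh}).

For assertion i, take $l=i-2$. The endpoints of $I_i$ are at distance at least $\beta^2|I_l|$ from the boundary of $I_l$. By (\ref{wh}), $I_i$ and its neighbours have lengths at least $c|I_l|$. Hence $\lambda(I_i)\le C\kappa h_i\le h_i$.

For assertion ii, take $l=i-P$. Each of the $P$ sets $I_{l+k}\setminus I_{l+k+1}$, $0\le k<P$, has length at least $\beta^P|I_l|$. By (\ref{wh}), a current interval $J$ containing its midpoint has $|J|\ge c|I_l|$. For small $\kappa$ this gives $R(J)\ge rh(J)^2-4\kappa h_l^2\ge c_1h_i^2$. These $P$ intervals are distinct, and $p\le P$.\eop

\medskip
We now construct $\phi$. The parameters are chosen in this order: a small $\kappa\le\kappa_0$; large integers $G$ and $j$; then $Q$ and $\tau$; a small $a>0$; a large $\Lambda$; and last a small scale $w_0=2^{-m_0}$. Coordinates on $[0,1]$ are measured from $\tau$, and $y^*$ denotes the image of the new origin. In Parts~1 and~2 we \emph{mark} certain points with the values that $f$ will take there.

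\head{Part 1: two paths to the minimizer.} Let $G$ be twice a large power of $16$. Let $g_0,g_1,\ldots$ run periodically through $2G,2G-1,\ldots,G+1$. Define
\[
w_{k+1}=\frac{g_k-1}{16g_k}\,w_k,\qquad d_k=\frac85(w_k-w_{k+1})=\frac{15g_k+1}{10g_k}\,w_k .
\]
Then $w_{k+G}=2^{-4G-1}w_k$ and $\frac32w_k<d_k<2w_k$. From
\[
\frac{16d_{k+1}}{d_k}=\frac{(g_k-1)(15+1/g_{k+1})}{15g_k+1}
\]
and $g_{k+1}\ge g_k-1$ we obtain $0<d_k/16-d_{k+1}\le d_k/(8G)$. Moreover,
\begin{equation}\label{nd}
2w_k/d_k=20g_k/(15g_k+1)\quad\mbox{is not a dyadic rational.}
\end{equation}
Indeed, $15g_k+1$ is coprime to $5g_k$. If it were a power of $2$, it would be a power of $16$, and the choice of $G$ excludes this.

Define levels $Z_k\downarrow0$ by
\begin{equation}\label{Z}
(Z_k-Z_{k+1})^N=2r\,\frac{d_k}{8}\Bigl(\frac{d_k}{16}-d_{k+1}\Bigr).
\end{equation}
The ratio $Z_k/d_k^{2/N}$ is positive and periodic in $k$, and
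\begin{equation}\label{Zs}
Z_k\le C(N,r)\,G^{-1/N}d_k^{2/N}.
\end{equation}

The \emph{path} $+$ consists, for $k=0,1,\ldots$, of the intervals
\begin{equation}\label{path}
[w_k-d_k,\,w_k]\supset[w_k-d_k,\,w_k-\tfrac12d_k]\supset[w_k-\tfrac34d_k,\,w_k-\tfrac12d_k]\supset[w_k-\tfrac34d_k,\,w_{k+1}].
\end{equation}
Each of the last three is a half of its predecessor. All contain $0$, and their endpoints have absolute value of order $w_k$. The path $-$ is the reflection of the path $+$ in $0$. Along the paths $+$ and $-$, respectively, the intervals
\[
E_k^+=[w_k-\tfrac12d_k,\,w_k],\qquad E_k^-=[\tfrac34d_k-w_k,\,d_k-w_k]
\]
are cut off. Both contain $[w_k/4,w_k/2]$.

Put $b=3N+6$. Mark with the value $Z_k$ the points $\pm(w_k-td_k)$ for $t\in\{0,\frac12,\frac34,1\}$. For each sign, also mark with $Z_k$ the points of the grid $\pm w_k+2^{-b}d_k\mathbb Z$ that lie in $E_k^\pm$. All these points satisfy $w_k/8\le|x|\le w_k$, whereas $w_{k+1}<w_k/16$.

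\head{Part 2: the choice between the paths.} The first interval of the path $\pm$ is $[v_\pm-d_0,v_\pm]$, where $v_+=w_0$ and $v_-=d_0-w_0$. For $j\ge P$ put
\[
L=2^jd_0,\qquad e=v_++\frac{v_+-v_-}{4^N-1},\qquad B=[-4L,\,4L+2e],\qquad o_\pm=\frac{v_\pm}2-2L .
\]
Thus $e$ is the midpoint of $B$, and $e-v_-=4^N(e-v_+)$. Mark
\begin{itemize}
\item[--] the points $-4L$ and $v_\pm-2^id_0$, $1\le i\le j$, with $Z_0$;
\item[--] the right end of $B$ with $Z_0+\bigl(2r|B|(e-v_-)\bigr)^{1/N}$;
\item[--] the points $o_\pm$ with $Z_0+\bigl(2r(v_\pm-o_\pm)v_\pm/4\bigr)^{1/N}$.
\end{itemize}
The increments over $Z_0$ here are at most $C(N,r)2^{-j/N}L^{2/N}$. Together with (\ref{Zs}), this shows that for large $G$ and $j$ every point $x$ marked so far has value at most $(\kappa/20)|x|^{2/N}$.

To the left of $B$ place consecutive intervals $A_1,\ldots,A_n$, with $A_n$ adjacent to $B$. Let $|A_n|=\frac32|B|$, and let the others have length $\frac74|B|$. Mark their endpoints and midpoints with $Z_0$, except that the midpoint of $A_n$ gets $Z_0+4h(B)(\frac34|B|)^{1/N}$. The two halves of $A_n$ will then have $M=4h(B)$.

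\head{Part 3: a function with Lipschitz gradient.} In Parts~3--5, constants do not depend on $k$, $\Lambda$ or $w_0$. Put $m_k=m_0+(4G+1)\lfloor k/G\rfloor$, so that $2^{-m_k}\asymp w_k$. By periodicity there is an integer $Q$, independent of $k$ and $m_0$, such that $d_k$ and the points marked with $Z_k$ in Part~1 lie in $2^{-m_k}Q^{-1}\mathbb Z$, and the points of Part~2 lie in $2^{-m_0}Q^{-1}\mathbb Z$. Take $\tau$ from Lemma~1. That lemma with $m=0$ gives
\begin{equation}\label{co}
|y(x)-y^*|\asymp|x|^{1/N}\qquad\mbox{for all }x.
\end{equation}
Distinct marked points satisfy $|x-x'|\ge c|x|$. By Lemma~1 there is therefore $\eta>0$ such that the balls of radius $\eta|x|^{1/N}$ about the images $y(x)$ of the marked points are disjoint, and the preimage of each ball lies within $|x|/100$ of $x$.

To \emph{set} a function $\psi$ to the value $v$ on a cube or ball means to replace it by $(1-\chi)\psi+\chi v$. Here $\chi$ is a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, supported in the interior of the cube or ball and equal to $1$ on the concentric one of half the size.

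Start with $a|y-y^*|^2$, where $aH_0^2\le\kappa/20$. For each $k$ choose a cell in $[w_k/4,w_k/2]$ of length at least $2^{-N-3}w_k$, and set the function to $Z_k$ on the corresponding cube. Then set it to the marked value on each of the balls. Call the result $\phi_0$.

Each point is affected by at most one cube and one ball. A modification at distance $\rho$ from $y^*$ has width of order $\rho$ and uses a value of order $\rho^2$. Hence $\phi_0$ satisfies (\ref{growth}), its gradient is $O(|y-y^*|)$, and its second derivatives are bounded on $D\setminus\{y^*\}$. Thus $\phi_0\in\Phi_2$.

The function $\phi_0\circ y$ takes all the marked values and is at most $(\kappa/10)|x|^{2/N}$ on $B$. It equals $Z_k$ on a subcell, two levels down, of the chosen cell. This subcell has length at least $2^{-3N-3}w_k\ge3\cdot2^{-b}d_k$. It therefore contains one step $F_k^+$ of the grid $w_k+2^{-b}d_k\mathbb Z$ and one step $F_k^-$ of the grid $-w_k+2^{-b}d_k\mathbb Z$ with
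\[
|F_k^+\cap F_k^-|\ge2^{-b-1}d_k .
\]

\head{Part 4: the peaks.} Let $\sigma=+$ if $S$ is the set of divisors of $n$, and $\sigma=-$ otherwise. Define $U_k$ by
\[
4Z_k=(r-\tfrac14)U_k .
\]
Among the numbers $2^{-i}d_k$, let $\ell_k$ be the smallest with $\ell_k^{2/N}\ge U_k$, and let $\ell_k^*$ be the smallest with $(\ell_k^*)^{1/N}\ge\Lambda U_k^{1/s}$. Since $s<2$, for small $w_0$ we have
\begin{equation}\label{fine}
(\ell_k^*)^{2/N}\le\tfrac34U_k\qquad\mbox{for all }k.
\end{equation}
Fix an integer $q=q(N,r)$ with $\omega=2^{1/(Nq)}\le1+1/(4r)$.

Starting at a point of $\sigma w_k+\ell_k\mathbb Z$, lay consecutive intervals, called \emph{tiles}, from left to right, and give each a \emph{height}. First come groups of $q$ tiles each, with tile lengths $\ell_k,\ell_k/2,\ldots,\ell_k^*$. Within each group the heights are $\omega^{1-q}U_k,\ldots,\omega^{-1}U_k,U_k$, in this order. Then come $\ell_k/\ell_k^*$ further tiles of length $\ell_k^*$ and height $U_k$.

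All heights lie in $[U_k/2,U_k]$. For a tile $V$, let $M_V$ be its height divided by $(|V|/2)^{1/N}$. Since $\omega^q=2^{1/N}$, a tile $V$ and the next tile $V'$ satisfy
\begin{equation}\label{tile}
M_V\le M_{V'}\le\omega M_V,\qquad M_V|V'|^{1/N}\ge U_k .
\end{equation}

The union $\Omega_k$ of the tiles has length at most $(2q+1)\ell_k$. By (\ref{Zs}), $\ell_k\le C(N,r)G^{-1/2}d_k$. For large $G$ we can thus place $\Omega_k$ in $F_k^+\cap F_k^-$ at distance at least $\ell_k$ from its ends. Then $\Omega_k$ contains no marked point, and every tile arises from $F_k^\sigma$ by repeated bisection.

The tile midpoints belong to the grid $\sigma w_k+\frac12\ell_k^*\mathbb Z$. By (\ref{nd}), this grid is disjoint from
\[
\Gamma_k=-\sigma w_k+\tfrac12\ell_k^*\mathbb Z .
\]
Both grids lie in one lattice $2^{-m}Q^{-1}\mathbb Z$ with $2^{-m}\asymp\ell_k^*$. By Lemma~1 there is $\eta'>0$ with the following property. For each tile midpoint $x$, every preimage of a point of the ball of radius $\eta'(\ell_k^*)^{1/N}$ about $y(x)$ is at distance less than $2^{-m}/Q$ from $x$. The preimage of this ball is therefore interior to the tile and misses $\Gamma_k$.

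On each such ball add to $\phi_0$ a \emph{peak}, namely the cutoff of the ball multiplied by the height of the tile. Call the result $\phi$. The peaks have disjoint supports and gradients at most $CU_k^{1-1/s}/\Lambda$. For $s>1$, their gradients have $(s-1)$-H\"older seminorms at most $CU_k/(\ell_k^*)^{s/N}\le C$. Also $Z_k\le f\le7Z_k$ on $\Omega_k$. Hence $\phi\in\Phi_s$ and
\begin{equation}\label{small}
f(x)\le\kappa|x|^{2/N}\qquad\mbox{on }B.
\end{equation}

\head{Part 5: the initial points.} Put $\mu_0=a^{2/3}$. The Lipschitz constant of $\phi$ is at most $2a\sqrt N+C/\Lambda+Cw_0^{1/N}$. Choose $a$, $\Lambda$ and $w_0$ so that this is at most $\mu_0/H_0$.

Let $J_0$ be the leftmost subinterval of length $\mu_0^N$ of the domain of $f$. Its left end is mapped to a vertex of $D$. This vertex belongs to only one cube of each level, so it has no other preimage. Add to both $\phi_0$ and $\phi$ a smooth nonnegative bump at the vertex, so narrow that $f$ changes only on $J_0$ minus its right end. Choose its height so that $M(J_0)=\mu_0$. We still have $\phi_0\in\Phi_2$ and $\phi\in\Phi_s$, and every interval to the right of $J_0$ has $M\le\mu_0$.

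Let $\rho_0$ be the distance from this vertex to $y^*$. For small $a$ and $w_0$ we have $4z(J_0)\ge a\rho_0^2$ and $r\mu_0^2\le a\rho_0^2/2$.

The initial partition consists of $J_0,A_1,\ldots,A_n,B$ and a subdivision of the rest. We take this subdivision so fine that:
\begin{itemize}
\item[--] its intervals are shorter than $J_0$ and satisfy $r\mu_0h(J)<4z(J)$;
\item[--] its two intervals adjacent to $A_1\cup\dots\cup A_n\cup B$ have $M=0$;
\item[--] at least $P$ interior initial points have $f<a\rho_0^2/8$.
\end{itemize}
The second requirement can be met because $f$ is constant near marked points. The third can be met when $w_0$ is small. This completes the construction.

\medskip
We first study the infinite runs with $\xi=0$ and $p\le P$. From now on constants may depend on the whole construction.

\head{Lemma 3.} {\it In each such run, $\mu=\mu_0$ and $X^{\max}=\mu_0^N$ at all times. Let $I_0=B\supset I_1\supset\cdots$ be the current intervals containing $0$. Each $I_i$ is split within a number of iterations bounded in terms of $i$. From $I_{j+3}$ on, these intervals form the path $+$ if $p$ divides $n$, and the path $-$ otherwise.}

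\head{Proof.} As long as $J_0$ is current, $\mu$ and $X^{\max}$ have the stated values, and $R(J_0)\le-a\rho_0^2/2$. By (\ref{Rb}), at least $P$ intervals have $R>-a\rho_0^2/2$. So $J_0$ is never selected. It follows that $\gamma(J)=h(J)$ and $\mu(J)\le\mu_0$ always, and Lemma~2 applies by (\ref{small}).

By (\ref{spine}), while $I_i$ is current and unselected, only intervals with $\mu_0h(J)\ge h(I_i)^2/2$ are split. The number of such splits is bounded, which proves the second assertion.

Until $A_n$ or $B$ is split, each current interval $J$ among $A_1,\ldots,A_n,B$ and the halves of $A_1,\ldots,A_{n-1}$ has $\mu(J)=h(J)$ and
\[
rh(J)^2-4\kappa h(B)^2\le R(J)\le rh(J)^2 .
\]
All other intervals have $R<0$. The lengths involved are $\frac74$, $\frac32$, $1$ and $\frac78$ times $|B|$, so for small $\kappa$ these characteristics are positive and ordered by length. The intervals are thus selected $p$ at a time, with $A_n$ in position $n$ and $B$ in position $n+1$.

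If $p$ does not divide $n$, then $A_n$ and $B$ are selected together. In that case $\mu(B)=h(B)$, and (\ref{shift}) puts the new point at $e-(e-v_-)=v_-$.

If $p$ divides $n$, an iteration ends with $A_n$. At the next iteration $\mu(B)=4h(B)$. The halves of $A_1,\ldots,A_n$ have estimates at most $4h(B)$ and lengths at most $\frac78|B|$, so for small $\kappa$ the interval $B$ has the largest characteristic. It is split at $e-4^{-N}(e-v_-)=v_+$.

In either case $I_1=[-4L,v_\pm]$. An interval with equal endpoint values is bisected, whatever its estimate is. So $I_2=[o_\pm,v_\pm]$. By Lemma~2(i) and (\ref{shift}), $I_2$ is split at
\[
(o_\pm+v_\pm)/2+v_\pm/4=v_\pm-L .
\]
Then $j$ bisections lead to $I_{j+3}=[v_\pm-d_0,v_\pm]$.

The first three intervals in (\ref{path}) have equal endpoint values and are bisected. Lemma~2(i) applies to the fourth, which has length $d_k/8$ and midpoint $w_{k+1}-d_k/16$. By (\ref{shift}) and (\ref{Z}), it is split at $w_{k+1}-d_{k+1}$. This produces the first interval of (\ref{path}) for $k+1$. The path $-$ is symmetric.\eop

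\medskip
Since $j\ge P$, Lemma~2(ii) shows that every selected interval has $R>0$ once the run has entered its path.

\head{Lemma 4.} {\it
\begin{description}
\item[\rm i.] If $p\notin S$, no trial meets a peak, so the run is also a run on $\phi_0$.
\item[\rm ii.] Let $p\in S$. At any time after $E_k^\sigma$ has been cut off, either all midpoints of tiles in $\Omega_k$ are trial points, or some current interval in $E_k^\sigma$ has $R\ge U_k/4$.
\end{description}}

\head{Proof.} On the path $\pm$, the subintervals of $E_k^\pm$ are bisected down to length $2^{-b}d_k$, because their endpoints are marked with $Z_k$. A trial in $\Omega_k$ can therefore come only from splitting a subinterval of $F_k^\pm$.

i. The run follows the path $-\sigma$. Suppose that no peak has been met so far, and that the new point of a selected interval $J\subset F_k^{-\sigma}$ falls in $\Omega_k$. All earlier trial values in $F_k^{-\sigma}$ equal $Z_k$. So $J$ arose by bisections and is itself bisected.

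If $J$ contains an end of $F_k^{-\sigma}$, then $|J|\ge\ell_k$. Otherwise $\lambda(J)=0$ and $0<R(J)=rh(J)^2-4Z_k$, so $h(J)^2>\frac34U_k$. In both cases $|J|\ge\ell_k^*$ by (\ref{fine}). The new point thus lies in $\Gamma_k$, where all peaks vanish.

ii. The run follows the path $\sigma$. We show by induction that every split in $F_k^\sigma$ is a bisection and that no half of a tile is ever selected. As long as this holds, each current interval in $F_k^\sigma$ either is a half of a tile or has both endpoint values equal to $Z_k$. Intervals of the second kind are bisected.

A half $J$ of a tile has $h(J)^2<U_k$ and $U_k/2\le\Delta(J)\le U_k$. By (\ref{tile}), $\lambda(J)\le\omega M(J)$. Hence $u(J)\le\omega U_k$. Using $\Delta^2/(ru)\le\Delta$ in (\ref{R}), we get
\[
R(J)\le r\omega U_k-\tfrac12U_k-(r-\tfrac14)U_k\le0 .
\]
So $J$ is not selected, and the induction is complete.

Now let $V$ be the leftmost tile whose midpoint is not a trial point. It lies in a current interval $J\subset E_k^\sigma$ with both endpoint values $Z_k$. If $V$ is the first tile, then $u(J)\ge h(J)^2\ge U_k$. Otherwise the right half of the preceding tile is a current neighbour of $J$, and (\ref{tile}) gives $u(J)\ge U_k$. In both cases $R(J)=ru(J)-4Z_k\ge U_k/4$.\eop

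\head{Proof of Theorem 3.} For small $\eps$, every interval that is current before the run stops has $h(J)\ge\beta\eps$. Since $\gamma(J)=h(J)$, a cutoff $\xi\le\beta\eps$ has no effect. Multiplying $\phi$ and $\xi$ by the same positive constant leaves the trial points unchanged. It therefore suffices to prove the assertions for the runs above, and then to replace $\phi$ by $\phi/\beta$. For small $\eps$, these runs enter their paths before they stop.

\emph{Assertion i.} The minimizer of $f$ is unique by (\ref{co}), and $\mu$ and $X^{\max}$ are constant by Lemma~3. For $J=I_i$, (\ref{small}) gives $K\le\kappa h(J)$. The right side of (\ref{cond}) is thus at most $4\kappa h(J)<r\mu(J)$. In particular (\ref{C}) holds, and Theorem~1 applies.

\emph{A bound on the characteristics.} Every current interval $J$ satisfies $|J|\le C|x|$ for each of its endpoints $x$. For the intervals $I_i$ this follows from their explicit form. It then follows for intervals in the closure of $I_i\setminus I_{i+1}$, and it is trivial outside $B$.

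So, by (\ref{growth}) and (\ref{co}), $J$ and its neighbours are mapped into the ball of radius $C\sqrt{z}$ about $y^*$, where $z=z(J)$. On this ball $\phi$ has Lipschitz constant at most $Cz^{1-1/s}$; for $s>1$ this follows from (\ref{grad}). With $h=h(J)$, Young's inequality gives
\begin{equation}\label{Rs}
R(J)\le rh^2+Cz^{1-1/s}h-4z\le Ch^s .
\end{equation}

\emph{Assertion ii.} By Lemma~4(i), the run is a run on $\phi_0\in\Phi_2$. Theorem~1 gives $T_p(\eps)\asymp\log(1/\eps)$, and (\ref{Rs}) holds with exponent $2$. The last iteration therefore selects an interval with $R\le C\eps^2$. By Lemma~2(ii), the current $I_i$ then has $h(I_i)^2\le C\eps^2$. Its endpoint values are at most $C\eps^2$ by (\ref{small}).

\emph{Assertion iii.} Let $t$ be small. Suppose that, after entering its path, the run selects an interval with $R\le t$. We claim that it has already made at least $ct^{-\nu/s}$ trials.

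By Lemma~2(ii), the current $I_i$ has $h(I_i)^2\le t/c_1$. Since $U_k\asymp w_k^{2/N}$, there is a constant $C_1>4$ such that every $E_k^\sigma$ with $U_k\ge C_1t$ has been cut off. The last $P$ such indices $k$ have $U_k\asymp t$. Fewer than $P$ current intervals have $R>t$. So for one of these $P$ indices, $E_k^\sigma$ contains no current interval with $R\ge U_k/4$. By Lemma~4(ii), the number of trials in $\Omega_k$ is at least
\[
\ell_k/\ell_k^*\ge cU_k^{N/2-N/s}\ge ct^{-\nu/s},
\]
as claimed.

By (\ref{Rs}), the claim applies to the last iteration with $t=C\eps^s$. Hence $T_p(\eps)\ge c\eps^{-\nu}$, and Theorem~1 gives the matching upper bound.

Finally, suppose that a trial has given a value at most $\eps^s$. The endpoints of the current $I_i$ are the trial points nearest to $0$ on either side, so $h(I_i)^2\le C\eps^s$. One of the four predecessors of $I_i$ is of the fourth kind in (\ref{path}), or its reflection. By Lemma~2(i), it was selected with $R\le rh^2\le C\eps^s$. By the claim, at least $c\eps^{-\nu}$ iterations came before that selection.\eop

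\head{Corollary 1.} {\it Let $r>1$, $1\le s<2$, $p\ge2$ and $0<\xi\le\eps$. For any $\phi\in\Phi_s$, any fixed initial points and runs satisfying (\ref{C}), both $T_1(\eps)/T_p(\eps)$ and $T_p(\eps)/T_1(\eps)$ are
\[
O\bigl(\eps^{-N(1-s/2)}/\log(1/\eps)\bigr)\qquad\mbox{as }\eps\to0 .
\]
Each of the two ratios has exactly this order for some $\phi\in\Phi_s$ and some initial points. The same holds with $T_{p-1}$ in place of $T_1$.}

\head{Proof.} The bound is Theorem~1. For sharpness, apply Theorem~3 with $P=p$, both choices of $S$, and $n=1$ or $n=p-1$.\eop

\section{A brief conclusion}

The superlinear speed-up that \cite{Se99} attributes to local estimates can be unbounded. For Lipschitz functions with quadratic growth, under the convergence condition and with $\xi\le\eps$, its largest order is $\eps^{-N/2}/\log(1/\eps)$. Two processors already attain this order, and they can also cause a slowdown of the same order. So the convergence condition alone cannot guarantee that PLT makes within a constant factor of the sequential number of trials. Such a guarantee does hold on $\Phi_2$, with a constant depending on the problem, and it fails on $\Phi_s$ for every $s<2$.

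Our functions and initial points are specially constructed, and the constants are large. The results describe the worst case and do not say how often anomalies occur on standard test problems.

\begin{thebibliography}{9}

\bibitem{DK} Du, K. and Kearfott, R.B. (1994), The cluster problem in multivariate global optimization, {\it J. of Global Optimization}, {\bf 5}, 253--265.

\bibitem{GSS} Grishagin, V.A., Sergeyev, Ya.D. and Strongin, R.G. (1997), Parallel characteristical algorithms for solving problems of global optimization, {\it J. of Global Optimization}, {\bf 10}, 185--206.

\bibitem{KPS} Kvasov, D.E., Pizzuti, C. and Sergeyev, Ya.D. (2003), Local tuning and partition strategies for diagonal GO methods, {\it Numerische Mathematik}, {\bf 94}, 93--106; arXiv:1103.3665.

\bibitem{LS} Lai, T.-H. and Sahni, S. (1984), Anomalies in parallel branch-and-bound algorithms, {\it Communications of the ACM}, {\bf 27}, 594--602.

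\bibitem{LW} Li, G.-J. and Wah, B.W. (1986), Coping with anomalies in parallel branch-and-bound algorithms, {\it IEEE Trans. on Computers}, {\bf C-35}, 568--573.

\bibitem{Se95} Sergeyev, Ya.D. (1995), An information global optimization algorithm with local tuning, {\it SIAM J. Optimization}, {\bf 5}, 858--870.

\bibitem{Se99} Sergeyev, Ya.D. (1999), Parallel information algorithm with local tuning for solving multidimensional GO problems, {\it J. of Global Optimization}, {\bf 15}, 157--167; arXiv:1103.6006.

\bibitem{St78} Strongin, R.G. (1978), {\it Numerical Methods in Multiextremal Problems}, Nauka, Moscow.

\bibitem{SS92} Strongin, R.G. and Sergeyev, Ya.D. (1992), Global multidimensional optimization on parallel computer, {\it Parallel Computing}, {\bf 18}, 1259--1273.

\end{thebibliography}
\end{document}
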